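\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{A Short Proof of the Greedy Bound for Cooperative Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cooperative data exchange, $k$ clients that jointly hold $n$ packets
use a noiseless broadcast channel to deliver every packet to every
client. El Rouayheb, Sprintson and Sadeghi proved that, over a finite
field with at least $k$ elements, their greedy algorithm makes at most
$\min\{n,2n-n_{max}-n_{min}\}$ transmissions and is therefore within a
factor of two of optimal. Here $n_{max}$ and $n_{min}$ are the largest and
smallest numbers of packets that a client starts with. We derive this
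guarantee from one observation: the common knowledge of any two clients
grows with every transmission until they know the same things. The
argument takes a few lines and has no case analysis. It also shows that
the algorithm meets the other upper bound of those authors, for which
they used a separate protocol. A field with at least $k-1$ elements
suffices.
\end{abstract}

\section{Introduction}

Wireless devices that have each received part of a file can complete
their copies by broadcasting to one another. Coding helps in this task,
since one combination of packets can fill different gaps at different
receivers. The cooperative data exchange problem, studied by El Rouayheb,
Sprintson and Sadeghi~\cite{ESS}, asks how few broadcasts are needed.

As an example, let clients $c_1$, $c_2$ and $c_3$ hold $\{x_1,x_2,x_3\}$,
$\{x_2,x_3,x_4\}$ and $\{x_1,x_4\}$. Every packet is missing somewhere, so
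an uncoded solution takes four transmissions. With coding two are enough:
$c_1$ sends $x_1+x_2$, and then $c_2$ sends $x_3+x_4$. Client $c_1$ gains
nothing from the first transmission, and $c_2$ gains nothing from the
second. However, the number of packets that they \emph{both} know rises at
each step, from two to three to four. Our proof rests on this effect.

The main result of \cite{ESS} (Lemma~3 and Corollary~4 there) is the
guarantee quoted in the abstract for a greedy procedure called
Algorithm~IE. The bound $n$ is proved there by linear independence. The
bound $2n-n_{max}-n_{min}$ is proved by splitting into two cases,
according to when a client with $n_{max}$ packets finishes, choosing a
partner for that client in each case, and following the dimensions of
their two subspaces. A third upper bound \cite[Lemma~2]{ESS} comes from a
different protocol with two phases. Both constructions appeal to the
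network coding techniques of Jaggi et al.~\cite{Jaggi}.

The optimization problem has since been solved. A randomized algorithm is
optimal with high probability over large fields~\cite{SSBE1}, and optimal
deterministic polynomial-time algorithms appear in
\cite{SSBE2,CW,MPEGR,LG}. Those results concern random or specially
constructed codes, whereas the guarantee of \cite{ESS} holds for every
choice that the greedy algorithm may make. We know of no earlier
simplification of its proof.

\textbf{Contribution.} We obtain all three upper bounds from a single
quantity, the dimension of the intersection of two clients' subspaces
(Lemma~\ref{lem:key}). This removes the two cases, the choice of a
partner, the separate proof of the bound $n$, and the two-phase protocol.
It also gives a sharper guarantee for Algorithm~IE, valid for every run
over a finite field with at least $k-1$ elements
(Theorem~\ref{thm:main}). The algorithm, the lower bound, and the idea of
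following two clients until their subspaces coincide are from \cite{ESS}.
The selection of coding vectors is the standard one, as in \cite{Jaggi}.
Our addition is the use of the intersection as the measure of progress.
No result from the literature is assumed in the proofs.

\textbf{Organization.} Section~\ref{sec:model} fixes the notation.
Section~\ref{sec:bounds} contains the new argument, and
Section~\ref{sec:alg} applies it to Algorithm~IE.
Section~\ref{sec:rank} proves the rank formula that \cite{ESS} states
without proof. Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

The packets $X=\{x_1,\dots,x_n\}$ take arbitrary values in a finite field
$\F$. Client $c_i$, $1\le i\le k$, starts with a set $X_i\subseteq X$ of
$n_i$ packets, and $\bigcup_i X_i=X$. All clients know which packets each
client holds. We write $\overline{X_i}=X\setminus X_i$,
$n_{min}=\min_i n_i$ and $n_{max}=\max_i n_i$. A transmission is one
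element of $\F$, computed by one client and heard by all. A scheme must
allow every client to recover $X$.

In a linear scheme we identify the combination $\sum_\ell b_\ell x_\ell$
with its coefficient vector $b\in\F^n$. Let $e_1,\dots,e_n$ be the
standard basis, let $V_i=\langle e_\ell : x_\ell\in X_i\rangle$, and let
$W$ be the span of the vectors sent so far. The combinations that $c_i$
can compute form the subspace
\[
  Y_i=V_i+W.
\]
Thus $c_i$ may send any $b\in Y_i$, after which every $Y_j$ becomes
$Y_j+\langle b\rangle$. The exchange is \emph{complete} when $Y_i=\F^n$
for all $i$. Since $V_1+\dots+V_k=\F^n$,
\begin{equation}\label{eq:done}
  \text{the exchange is complete}\iff Y_1=\dots=Y_k.
\end{equation}
The least number of transmissions in a linear scheme is denoted by $\tau$.

We call a transmission $b$ by client $c_s$ \emph{innovative} if, just
before it is sent, $b\notin Y_j$ for every $j$ with $Y_j\ne Y_s$.

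\section{Upper and Lower Bounds}\label{sec:bounds}

We first recall the lower bound of \cite{ESS}.

\begin{lemma}\label{lem:lower}
Every scheme, linear or not, needs at least $n-n_{min}$ transmissions.
\end{lemma}
\begin{IEEEproof}
Once the packets in $X_i$ are fixed, $c_i$ must distinguish
$|\F|^{n-n_i}$ possibilities, and $T$ transmissions have at most $|\F|^T$
outcomes.
\end{IEEEproof}

For the upper bound, put
\[
  U=\min_{1\le i\le k}\ \max_{1\le j\le k}\ \bigl(n-|X_i\cap X_j|\bigr).
\]

\begin{lemma}\label{lem:key}
After any $n-|X_i\cap X_j|$ innovative transmissions, $Y_i=Y_j$.
Consequently, any $U$ innovative transmissions complete the exchange.
\end{lemma}
\begin{IEEEproof}
Subspaces that are equal stay equal. While $Y_i\ne Y_j$, one of the two
differs from the sender's subspace, so the transmitted vector is outside
$Y_i\cap Y_j$ before the transmission and inside it afterwards. Hence
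$\dim(Y_i\cap Y_j)$, which starts at $|X_i\cap X_j|$, increases at every
such step, and it is less than $n$ while $Y_i\ne Y_j$. This proves the
first claim. If $i$ attains the minimum in $U$, then after $U$ steps every
$Y_j$ equals $Y_i$, and \eqref{eq:done} applies.
\end{IEEEproof}

Clearly $U\le n$. Also,
$n-|X_i\cap X_j|=|\overline{X_i}\cup\overline{X_j}|\le(n-n_i)+(n-n_j)$, so
taking $i$ with $n_i=n_{max}$ gives
\begin{equation}\label{eq:U}
  U\le\min\{n,\ 2n-n_{max}-n_{min}\}.
\end{equation}

\section{A Deterministic Algorithm}\label{sec:alg}

In our terminology, the algorithm of \cite{ESS} reads as follows.

\medskip
\noindent\textsc{Algorithm IE}\\
While the exchange is not complete:
\begin{enumerate}
\item choose a client $c_s$ for which $\dim Y_s$ is largest;
\item choose $b\in Y_s$ such that $b\notin Y_j$ whenever $Y_j\ne Y_s$;
\item let $c_s$ send $b$, and replace every $Y_j$ by
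      $Y_j+\langle b\rangle$.
\end{enumerate}
\medskip

The version in \cite{ESS} also keeps only one client from each group with
equal subspaces. This leaves the collection of distinct subspaces
unchanged, so the two versions can send exactly the same sequences of
vectors.

Step~2 relies on the following standard fact (cf.~\cite{Jaggi}).

\begin{lemma}\label{lem:avoid}
Let $Y,Z_1,\dots,Z_m$ be subspaces of $\F^n$, given by bases, with
$1\le m\le|\F|$ and $Y\not\subseteq Z_h$ for all $h$. A vector of $Y$
outside $Z_1\cup\dots\cup Z_m$ exists, and can be found with a number of
field operations polynomial in $n$ and $m$.
\end{lemma}
\begin{IEEEproof}
For each $h$, pick a basis vector $u_h$ of $Y$ outside $Z_h$. Start with
$b=u_1$. Suppose that $b\in Y$ avoids $Z_1,\dots,Z_{h-1}$ but lies in
$Z_h$. The line $\{u_h+\lambda b:\lambda\in\F\}$ misses $Z_h$. It meets
each earlier subspace at most once, since two of its points differ by a
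nonzero multiple of $b$. Among any $h\le|\F|$ of its points, one therefore
avoids $Z_1,\dots,Z_h$. Find it by Gaussian elimination, make it the new
$b$, and continue.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $|\F|\ge k-1$. Every run of Algorithm~IE completes the exchange in at
most
\[
  U\le\min\{n,\ 2n-n_{max}-n_{min}\}
\]
transmissions. The algorithm can be implemented with a number of field
operations polynomial in $n$ and $k$.
\end{theorem}
\begin{IEEEproof}
Before completion, between $1$ and $k-1$ of the subspaces $Y_j$ differ
from $Y_s$, by \eqref{eq:done}. None of these contains $Y_s$, whose
dimension is largest. So Lemma~\ref{lem:avoid} carries out Step~2. Every
transmission is innovative, and the bound follows from
Lemma~\ref{lem:key} and \eqref{eq:U}.
\end{IEEEproof}

\begin{corollary}\label{cor:two}
If $|\F|\ge k-1$, Algorithm~IE makes at most twice as many transmissions
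as an optimal scheme, linear or not.
\end{corollary}
\begin{IEEEproof}
Use $2n-n_{max}-n_{min}\le2(n-n_{min})$ and Lemma~\ref{lem:lower}.
\end{IEEEproof}

This completes the proof of Lemma~3 and Corollary~4 of \cite{ESS}. Their
Lemma~2 is included as well: since
$n-|X_i\cap X_j|=|\overline{X_i}|+|\overline{X_j}\cap X_i|$, its bound on
$\tau$ is exactly $U$. The simulations in \cite{ESS} place the average
cost of Algorithm~IE below that bound. Theorem~\ref{thm:main} shows that
the cost never exceeds it, on any instance or any run.

The same proof gives a little more. Suppose that the pairs with
$|X_i\cap X_j|\ge r$ form a connected graph on the clients. After $n-r$
innovative transmissions the subspaces agree along every edge, so the
exchange is complete. (Bounds governed by the weakest edge of a tree are
familiar in secret key agreement~\cite{CN}.) For example, let $k\ge2$,
$|\F|\ge k-1$, $n=2k-1$ and $X_i=\{x_i,\dots,x_{i+k-1}\}$. The bound of
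\cite[Lemma~3]{ESS} is $2k-2$, while the path $c_1,\dots,c_k$ with $r=k-1$
gives $k$. Every run is then an optimal linear scheme, because the first
sender still needs $k-1$ further transmissions.

\section{Relations to Rank Optimization Problems}\label{sec:rank}

For completeness we prove Theorem~5 of \cite{ESS}. The argument is
routine, and we claim no novelty for it. Related results are the
sufficiency of one round of communication \cite[Theorem~2]{CW} and a rank
formula for one-round schemes in general networks
\cite[Theorem~IV.1]{KS}.

Let $\mathbb{A}$ be the set of matrices formed by stacking blocks
$A_1,\dots,A_k$, where $A_i$ has $n_i$ rows, all in $V_i$. Let $B_i$ be
the matrix whose rows are the vectors $e_\ell$ with $x_\ell\in X_i$.

\begin{theorem}\label{thm:rank}
Over any finite field, $\tau$ is the minimum of $\rank A$ over all
$A\in\mathbb{A}$ such that
\[
  \rank\begin{bmatrix}A\\ B_i\end{bmatrix}=n,\qquad i=1,\dots,k.
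\]
\end{theorem}
\begin{IEEEproof}
The constraints say that the row space of $A$ together with any one $V_i$
spans $\F^n$. Given a feasible $A$, choose a basis from its rows and let
each chosen row be sent by the client whose block contains it. This
completes the exchange, so $\tau\le\rank A$.

Conversely, take a linear scheme with $\tau$ transmissions. A vector sent
by $c_s$ has the form $v+w$, with $v\in V_s$ and $w$ in the current $W$,
and sending $v$ instead has the same effect on $W$. The final $W$
therefore has a basis contained in $\bigcup_iV_i$. Put each basis vector
in one block $A_i$ for which it lies in $V_i$. By independence, $A_i$
receives at most $n_i$ rows; fill the rest with zeros. The resulting $A$
has row space $W$, so it is feasible and $\rank A\le\tau$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

A single client can be left without progress by an innovative
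transmission, but the common knowledge of two clients with different
subspaces always grows. Over fields with at least $k-1$ elements, this
fact yields the upper bounds of \cite{ESS} and the factor-two guarantee
for Algorithm~IE. We have not determined the exact worst-case ratio
between the algorithm and an optimal scheme.

\end{document}
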